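# Sharp Gain and Range Limits for a Nonlinear Navigation Observer Using IMU and Weak Position Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The navigation observer of Berkane, Tayebi and de Marco couples a complementary attitude filter to a Riccati observer with high-gain parameter $\gamma$. We determine how weak its position information may be. Suppose that the information matrix is at least $\sigma I$ at all times, with $\sigma\le1$, and that the attitude gain is large. Then $\gamma$ of order $\sigma^{-1/6}$ gives local exponential stability under the original assumptions on the motion, and an extra logarithmic factor gives semi-global stability. The original proof can require order $\sigma^{-5/3}$ or more.

For constant isotropic process weights, we show that the exponent $1/6$ is optimal and that the operating radius around fixed cameras has exact order $\gamma^3$. On straight flights away from the cameras, with constant velocity and attitude, any sufficiently large fixed $\gamma$ leads to a dichotomy between directions. On one side of an explicit threshold, small errors decay like $\exp(-ct^{2/3})$. On the other side, the attitude estimate fails to converge from almost every initial condition. Without an altimeter, this side contains all directions at a nonzero angle below $30^\circ$ from the magnetic east–west axis. We also construct a four-anchor system that is destabilized by adding an exact altimeter.

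## 1 Introduction

### 1.1 Motivation

Position sensors are often much less informative in one direction than in the others. Cameras resolve the depth of a distant vehicle poorly, and nearly coplanar anchors say little about displacement normal to their plane. Such configurations pass a rank test. That test does not tell the designer how large the gains must be, or how far the vehicle can travel once they are fixed.

We answer both questions for the observer of Berkane et al. (2021), which was designed to accept position information of any such type.

### 1.2 Prior Works

Grip et al. (2013) and Johansen et al. (2017) feed an estimated acceleration to the complementary filter of Mahony et al. (2008), and stabilize the resulting loop by high gain. Berkane et al. (2021) extend this design to generic position outputs and state a semi-global exponential stability theorem under uniform observability. Berkane and Tayebi (2021) give a version with fewer states. For full position measurements and an unbiased IMU, van Goor et al. (2023) obtain almost-global stability with a different architecture. Hamel and Samson (2017) relate the rate of Riccati observers to bounds on the Riccati solution, and Berkane (2026) gives criteria for uniform observability. To our knowledge, the optimal dependence of the gain on the sensor geometry has not been determined.

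Three points of Berkane et al. (2021) are relevant here. We use the numbering of the arXiv version.

- Their proof takes $\gamma$ at least proportional to the squared condition number of the Riccati solution.
- Their Lemma 4 asserts uniform observability along all trajectories of bounded velocity, given three non-aligned cameras, or two cameras at different heights and an altimeter.
- Their conclusion states that an altimeter improves the convergence rate.

Our proofs use several classical ideas: the least-squares interpretation of the Riccati equation (Willems, 2004), hole filling (Widman, 1971), Butterworth asymptotics of Riccati gains (Kwakernaak and Sivan, 1972), slow–fast decoupling (Kokotović et al., 1986), and invariant cones. For contraction properties of Kalman filters in general, see Bougerol (1993).

### 1.3 Contributions and Paper Organization

Theorem 1 gives a gain condition that depends on the sensors only through a pointwise lower bound on their information matrix. The remaining results assume a constant isotropic process weight, and their examples have constant velocity and attitude.

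Theorem 2 identifies the weak directions that destabilize the observer. It proves that the exponent in Theorem 1 is optimal and yields a cubic law for the operating radius. Theorem 3 gives the behavior on receding flights. It shows that the two trajectory-independent cases of Lemma 4 fail for unbounded positions, and that convergence can fail with them. Theorem 4 shows that an altimeter can destroy stability. These limits concern this observer, not all possible estimators.

Sections 2 and 3 give the notation and the model. Section 4 states the results, Section 5 evaluates them on the published tunings, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

The vectors $e_1,e_2,e_3$ form the canonical basis of $\mathbb R^3$. We write $[x]_\times y=x\times y$, and $\Pi(u)=I-uu^\top$ for a unit vector $u$. Let
$$A_0=e_1e_2^\top+e_2e_3^\top,\quad A=A_0\otimes I_3,\quad H=e_1^\top\otimes I_3,\quad B_1=e_2\otimes I_3,\quad B_2=e_3\otimes I_3,$$
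and $D_h=\operatorname{diag}(h^{5/2},h^{3/2},h^{1/2})$. The letters $c,C$ denote positive constants that may change between lines. Differential inequalities for norms hold almost everywhere.

For $0<d\le1$, define
$$\chi_d(s)=s^3+2s^2+2s+1/d. \tag{1}$$
This polynomial is increasing on $\mathbb R$, so it has exactly one real root $s_0$, and $s_0\le-1$. Its other two roots have real part
$$\Lambda(d)=-1-s_0/2\ge-1/2.$$
Since $\chi_d(-2)=1/d-4$, we have $\Lambda(d)<0$ for $d>1/4$ and $\Lambda(d)>0$ for $d<1/4$.

## 3 Problem Formulation

The vehicle obeys
$$\dot p=v,\qquad \dot v=ge_3+a,\qquad \dot R=R[\omega]_\times .$$
The measurements are $\omega^y=\omega+b$, $a_B=R^\top a$, $m_B=R^\top m$ and $y=C_p(t)p$. The gyro bias $b$ is constant, the magnetic field $m$ is constant and known, and $C_p$ is continuous. We keep the original conditions on the motion.

**Assumption 1.** For all $t\ge0$,
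$$\|m\times a\|\ge c_0>0,\quad \|a\|\le c_2,\quad \|\dot a\|\le c_3,\quad \|\omega\|\le c_4,\quad \|b\|\le c_5 .$$

The observer of Berkane et al. (2021) estimates $x=(p,v,a)$, $R$ and $b$ by
$$\begin{aligned}
\hat x&=\hat z+B_2\hat Ra_B,\\
\dot{\hat z}&=A\hat x+B_1ge_3+K(y-C_pH\hat x)-k_1B_2\hat R[\varsigma]_\times a_B,\\
\dot{\hat R}&=\hat R[\omega^y-\hat b+k_1\varsigma]_\times,\qquad \dot{\hat b}=\mathbf P(\hat b,-k_2\varsigma),\\
\varsigma&=\rho_1\,m_B\times\hat R^\top m+\rho_2\,a_B\times\hat R^\top\mathbf{sat}(B_2^\top\hat x).
\end{aligned}\tag{2}$$
Here $k_1,k_2,\rho_1,\rho_2>0$, and $\mathbf{sat}$ is the radial saturation at a level $\hat c_2>c_2$. The map $\mathbf P$ is the usual locally Lipschitz parameter projection. It keeps $\hat b$ in the ball of radius $c_5+\epsilon_b$, where $\hat b$ is initialized, and is inactive for $\|\hat b\|<c_5$. It satisfies
$$\|\mathbf P(\hat b,w)\|\le\|w\|,\qquad (\hat b-b)^\top\mathbf P(\hat b,w)\le(\hat b-b)^\top w.$$

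The gain is $K=(\operatorname{diag}(\gamma,\gamma^2,\gamma^3)\otimes I_3)PH^\top C_p^\top Q$, with $\gamma\ge1$ and
$$\gamma^{-1}\dot P=AP+PA^\top-PH^\top SHP+V,\qquad S:=C_p^\top QC_p,\qquad P(0)>0. \tag{3}$$
The weights are continuous, with $Q(t)>0$ and $0<v_mI\le V(t)\le v_MI$. We call $S$ the *information matrix*.

Let $\tilde x=x-\hat x=(\tilde p,\tilde v,\tilde a)$, and put
$$\xi=(\gamma^2\tilde p,\gamma\tilde v,\tilde a),\qquad \Theta=\hat RR^\top,\qquad \beta=R(b-\hat b),\qquad \nu=R\varsigma.$$
Differentiation gives
$$\begin{aligned}
\dot\xi&=\gamma(A-PH^\top SH)\xi+B_2f,&\quad f&=(I-\Theta)\dot a+\Theta(a\times\beta),\\
\dot\Theta&=\Theta[\beta+k_1\nu]_\times,& \nu&=\rho_1m\times\Theta^\top m+\rho_2a\times\Theta^\top\mathbf{sat}(a-\tilde a).
\end{aligned}\tag{4}$$
Let $\vartheta\in[0,\pi]$ be the rotation angle of $\Theta$. We measure the error by $\mathbf e=\|\tilde x\|+\vartheta+\|\beta\|$. By Assumption 1,
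$$E:=\rho_1[m]_\times^\top[m]_\times+\rho_2[a]_\times^\top[a]_\times\ge\lambda_0I$$
for some $\lambda_0>0$.

The lower bounds use the following setting.

**Assumption 2.** Assumption 1 holds, $v$ and $R$ are constant, $\|b\|<c_5$, and $V=\operatorname{diag}(v_1,v_2,1)\otimes I_3$ is constant.

In this case $a=-ge_3$. The last entry of $V$ is a normalization, since replacing $(P,V,Q)$ by $(cP,cV,Q/c)$ leaves the observer unchanged.

## 4 Main Results

### 4.1 A Sufficient Gain

A prime denotes differentiation in the time $\tau=\gamma t$. Let $\Phi$ be the transition matrix of $A-PH^\top SH$ in this time.

**Lemma 1.** *There are $C>0$ and $\mu\in(0,1)$, depending only on $v_m,v_M$, with the following property. If $0<h\le1$ and $S\ge h^6I$ on an interval $[\tau_0,\tau_1]$ of length $1/h$, then*
$$P(\tau_1)\le C\,D_h^{-2}\otimes I_3,\qquad \Phi(\tau_1,\tau_0)P(\tau_0)\Phi(\tau_1,\tau_0)^\top\le\mu P(\tau_1).$$

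**Proof.** See Appendix A.

The lemma needs no bound on $S$ from above or on its variation.

**Theorem 1.** *Let Assumption 1 hold and let $\vartheta_0<\pi$. There is $k_1^*$ such that each $k_1\ge k_1^*$ admits constants $\Gamma\ge1$ and $\lambda>0$ with the following property. Suppose that $S(t)\ge h^6I$ for all $t$, where $0<h\le1$. If $\vartheta(0)\le\vartheta_0$ and*
$$\gamma h\ge\Gamma\ln\big(e+\gamma^3\|\tilde x(0)\|\big), \tag{5}$$
*then $\mathbf e(t)\le C_\gamma e^{-\lambda t}\mathbf e(0)$ for all $t\ge0$. The constants $k_1^*,\Gamma,\lambda$ do not depend on $C_p$, $Q$, $h$ or $\gamma$.*

**Proof.** See Appendix B.

In particular, $\gamma h\ge2\Gamma$ gives local exponential stability. A tuning that satisfies (5) remains valid when further sensors add information.

For comparison, take a constant $S$ with one eigenvalue $h^6$ and two of order one. By (7) below, the stationary $P$ has condition number of order $h^{-5}$. The original proof then requires $\gamma$ of order at least $h^{-10}$, whereas Theorem 1 requires $h^{-1}$, up to the logarithm.

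### 4.2 Stable and Unstable Weak Directions

Let Assumption 2 hold. For $\sigma>0$, let $P_\sigma$ be the stabilizing solution of
$$A_0P_\sigma+P_\sigma A_0^\top-\sigma P_\sigma e_1e_1^\top P_\sigma+\operatorname{diag}(v_1,v_2,1)=0.$$
Put $(l_1,l_2,l_3)^\top=\sigma P_\sigma e_1$ and
$$T_\sigma(s)=\frac{l_3}{s^3+l_1s^2+l_2s+l_3}.$$
For $\sigma=h^6$, the matrix $Y(h)=D_hP_\sigma D_h$ solves
$$A_0Y+YA_0^\top-Ye_1e_1^\top Y+\operatorname{diag}(v_1h^4,v_2h^2,1)=0. \tag{6}$$
Substitution shows that the matrix $Y(0)$ below is the stabilizing solution at $h=0$. By the implicit function theorem, $Y$ is analytic near $0$. Hence
$$Y(h)\to Y(0)=\begin{bmatrix}2&2&1\\2&3&2\\1&2&2\end{bmatrix},\qquad T_{h^6}(hs)\to\frac1{\chi_1(s)}\qquad(h\to0), \tag{7}$$
where the second limit is uniform on $\operatorname{Re}s\ge0$.

Let $e_E$ be a unit vector along $m\times e_3$, which spans the magnetic east–west axis, and let $e_N=e_3\times e_E$. For a unit vector $u$, define
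$$d(u)=(1-\kappa)(e_N^\top u)^2+(e_3^\top u)^2,\qquad \kappa=\frac{\rho_2g^2}{\rho_1\|m\|^2+\rho_2g^2}. \tag{8}$$

For a nonzero matrix $S_0\ge0$, let $G(S_0)$ be the maximum of
$$\sup_{\operatorname{Re}s\ge0}\left|\frac{1-T_\sigma(s)}{s}\right|$$
over the nonzero eigenvalues $\sigma$ of $S_0$. We will use the condition
$$\gamma k_1>k_2\,G(S_0), \tag{9}$$
which holds for all large $\gamma$.

**Theorem 2.** *Let Assumption 2 hold and let $S>0$ be constant. Let $S_0\ge0$ have kernel $\mathbb Ru$, with $\|u\|=1$.*

*(i) If $0<d(u)<1/4$, there is $\varepsilon>0$, independent of $\gamma$, such that the zero error is unstable whenever*
$$\|S-S_0\|\le\varepsilon\qquad\text{and}\qquad\gamma\lambda_{\min}(S)^{1/6}\le\varepsilon.$$

*(ii) If $d(u)>1/4$ and (9) holds, the zero error is locally exponentially stable for every $S>0$ sufficiently close to $S_0$.*

**Proof.** See Appendix C.

Part (i) holds for all positive $k_1,k_2,\rho_1,\rho_2$. The power of $h$ in (5) therefore cannot be improved.

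The instability has a simple origin. The attitude filter converts a slowly varying acceleration error into a tilt. The bias estimator follows this tilt and feeds the fraction $1-d(u)$ of the variation back into the acceleration estimate. This multiplies the last Riccati gain by $1/d(u)$, while the limiting gains $(2,2,1)$ tolerate only a factor below $4$.

By (8), directions at a nonzero angle below $30^\circ$ from the east–west axis fall under (i) for all weights. Directions more than $30^\circ$ from the horizontal plane have $d(u)>1/4$ for all weights. Letting $\kappa\to0$ and $\kappa\to1$ shows that both angles are optimal.

### 4.3 Bearing Measurements

Consider fixed cameras at $p_1,\dots,p_n$, trajectories that avoid these points, and a constant weight $Q=qI$. The bearing output of Berkane et al. (2021) gives
$$S=q\sum_{i=1}^n\Pi\Big(\frac{p-p_i}{\|p-p_i\|}\Big)+q\alpha\,e_3e_3^\top,$$
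where $\alpha=1$ if an altimeter is used and $\alpha=0$ otherwise. Call the array *admissible* if three cameras are not aligned, or if $\alpha=1$ and two cameras have different heights. These are cases (ii) and (iv) of their Lemma 4.

**Lemma 2.** *For an admissible array, $S\ge c(1+\|p\|)^{-2}I$. Let $p=p_0+ru$, with $\|u\|=1$ and $\alpha e_3^\top u=0$. Then, as $r\to\infty$,*
$$u^\top Su=O(r^{-2}),\qquad S\to S_0:=qn\Pi(u)+q\alpha e_3e_3^\top. \tag{10}$$

**Proof.** Camera $i$ contributes $q\|w\times(p-p_i)\|^2/\|p-p_i\|^2$ to $w^\top Sw$. This gives (10). Taking differences of the cross products also gives
$$w^\top Sw\ge c(1+\|p\|)^{-2}\Big(\sum_{i,j}\|w\times(p_i-p_j)\|^2+\alpha(e_3^\top w)^2\Big).$$
The form in parentheses is positive definite by admissibility. ∎

Thus uniform observability fails on these receding lines, although the velocity is bounded. The proof of Lemma 4 multiplies vanishing quantities by $\|p-p_i\|$, a step that needs bounded positions.

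**Corollary 1.** *Fix an admissible array, $V$ as in Assumption 2, and $k_1\ge k_1^*$. Suppose that the constants of Assumption 1 allow hovering. Let $r(\gamma)$ be the supremum of the radii $r$ such that the zero error is locally exponentially stable along every trajectory that satisfies Assumption 1 and $\|p\|\le r$. Then, for all large $\gamma$,*
$$c\gamma^3\le r(\gamma)\le C\gamma^3.$$

**Proof.** For the lower bound, apply Theorem 1 with $h=c(1+r)^{-1/3}$. For the upper bound, choose a horizontal $u$ with $0<d(u)<1/4$, and let the vehicle hover at $ru$ with $b=0$. By (10), Theorem 2(i) applies when $r\ge C\gamma^3$. ∎

We next follow a vehicle that leaves this radius. "Almost every" refers to the Lebesgue and Haar measures on $(\hat x(0),\hat R(0),\hat b(0))$, with $P(0)$ fixed.

**Theorem 3.** *Let Assumption 2 hold, with an admissible array and $p(t)=p_0+tv$, $v\ne0$. Put $u=v/\|v\|$. Suppose that $\alpha e_3^\top u=0$ and that (9) holds for the matrix $S_0$ in (10). Then $\sigma_0=\lim_{t\to\infty}t^2\lambda_{\min}(S(t))$ exists and is positive.*

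*(i) If $0<d(u)<1/4$, the attitude error $\vartheta(t)$ does not tend to zero, for almost every initial condition.*

*(ii) If $d(u)>1/4$, every solution with sufficiently small initial error satisfies*
$$\limsup_{t\to\infty}\frac{\ln\mathbf e(t)}{t^{2/3}}\le\frac32\,\gamma\,\sigma_0^{1/6}\Lambda(d(u))<0. \tag{11}$$
*The first inequality is an equality for almost all of these solutions.*

**Proof.** See Appendix D.

Increasing the gains therefore cannot make the observer converge on all trajectories of bounded velocity. The failure comes from the interconnection. If $f\equiv0$, Lemma 1 applied on $[0,t]$ with $h=c(1+t)^{-1/3}$ gives $\|\tilde x(t)\|\le Ce^{-ct^{2/3}}\|\tilde x(0)\|$ along every such trajectory.

Theorem 1 also supplies a remedy, because it allows unbounded weights. The choice $Q(t)=I/\lambda_{\min}(C_p^\top C_p)$ gives $S\ge I$ and restores exponential stability at all distances. This weight can grow like $\|p\|^2$, which amplifies bearing noise.

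### 4.4 Range Measurements and an Altimeter

Take one anchor at the origin and three at $p_1,p_2,p_3$. Differencing the squared ranges against the first anchor, as allowed in Berkane et al. (2021), and taking $Q=I$ gives $S=\sum_jp_jp_j^\top$. An altimeter adds $e_3e_3^\top$.

**Theorem 4.** *Let Assumption 2 hold, with $\rho_2g^2<15\rho_1\|m\|^2$ and $\gamma k_1>k_2G(I)$. There are four non-coplanar anchors for which the zero error is locally exponentially stable without the altimeter and unstable with it, all gains being unchanged.*

**Proof.** See Appendix C.

In this example, two weak directions share the factor $1/d$, each receiving $1/\sqrt d<4$. The altimeter removes one of them and leaves the whole factor $1/d>4$ to the other.

## 5 Examples

The simulations of Berkane et al. (2021) use $m=(0.033,0.1,0.49)$, $\rho_1=1$ and $\rho_2=0.1$. These values give $\kappa\approx0.975$. Every direction within $28^\circ$ of the horizontal plane, other than $\pm e_E$, then satisfies $0<d(u)<1/4$.

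Condition (9) is mild. For $V=I$, the scalar Riccati equation gives
$$l_3^2=\sigma,\qquad l_2^2=\sigma+2l_1l_3,\qquad l_1^2=\sigma+2l_2.$$
If $\sigma\ge1$, the ratio $\ell=\max(l_1,l_2)/l_3$ thus satisfies $\ell^2\le1+2\ell$. For real $\omega$,
$$\left|\frac{1-T_\sigma(i\omega)}{i\omega}\right|^2=\frac{\omega^4+\sigma\omega^2+l_2^2}{\omega^6+\sigma(\omega^4+\omega^2+1)}\le\frac{l_2^2}{l_3^2}\le(1+\sqrt2)^2.$$
The published tunings have $\gamma k_1/k_2=4$ and $20$, so both satisfy (9) for admissible arrays. Our results are asymptotic in the distance, and do not suggest that the laboratory experiment was close to instability.

## 6 Conclusion

The gain needed for local stability of observer (2) is governed by the sixth root of the weakest position information. With fixed cameras and constant isotropic weights, the operating radius has order $\gamma^3$. On receding straight flights, the threshold $d(u)=1/4$ separates stretched-exponential convergence from almost-everywhere failure.

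We have not treated the boundary values $d(u)\in\{0,1/4\}$, lower bounds for anisotropic or time-varying $V$, or outputs that have full rank only on average.

## Appendix A. Proof of Lemma 1

For a path $x=(x_1,x_2,x_3)$ in $\mathbb R^9$, put $w=x'-Ax$ and
$$\mathcal J(x)=\int_{\tau_0}^{\tau_1}\big(w^\top V^{-1}w+x_1^\top Sx_1\big)d\tau.$$
Equation (3) gives
$$(x^\top P^{-1}x)'=w^\top V^{-1}w+x_1^\top Sx_1-\|V^{-1/2}w-V^{1/2}P^{-1}x\|^2. \tag{A.1}$$

Let $\bar x(s)=(D_h\otimes I_3)x(\tau_0+s/h)$ for $s\in[0,1]$. Then
$$\int_0^1\Big(\Big\|\frac{d\bar x}{ds}-A\bar x\Big\|^2+\|H\bar x\|^2\Big)ds=\int_{\tau_0}^{\tau_1}\Big(\sum_{j=1}^3h^{6-2j}\|w_j\|^2+h^6\|x_1\|^2\Big)d\tau\le C\mathcal J(x).$$
Variation of constants and observability of $(A,H)$ yield
$$\sup_{[\tau_0,\tau_1]}\big(h^5\|x_1\|^2+h^3\|x_2\|^2+h\|x_3\|^2\big)\le C\mathcal J(x). \tag{A.2}$$

Choose a smooth $\phi$ with values in $[0,1]$, equal to $0$ near $\tau_0$ and to $1$ near $\tau_1$, with $|\phi^{(j)}|\le Ch^j$ for $j\le3$. Define
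$$x^\phi=(\phi x_1,\ \phi x_2+\phi'x_1,\ \phi x_3+2\phi'x_2+\phi''x_1).$$
The three blocks of $(x^\phi)'-Ax^\phi$ are
$$\phi w_1,\qquad \phi w_2+\phi'w_1,\qquad \phi w_3+2\phi'w_2+\phi''w_1+3\phi'x_3+3\phi''x_2+\phi'''x_1.$$
The measurement cost is only multiplied by $\phi^2$. Hence (A.2) gives $\mathcal J(x^\phi)\le C_1\mathcal J(x)$, with $C_1>1$ depending only on $v_m,v_M$.

Now fix $\zeta\in\mathbb R^9$ and take $x(\tau)=P(\tau)\Phi(\tau_1,\tau)^\top\zeta$. This path has $w=VP^{-1}x$, so (A.1) gives
$$\zeta^\top P(\tau_1)\zeta=\zeta^\top\Phi(\tau_1,\tau_0)P(\tau_0)\Phi(\tau_1,\tau_0)^\top\zeta+\mathcal J(x).$$
The path $x^\phi$ starts at zero and has the same endpoint. Applying (A.1) to it gives
$$\zeta^\top P(\tau_1)\zeta\le\mathcal J(x^\phi)\le C_1\mathcal J(x).$$
The second claim follows with $\mu=1-1/C_1$.

Finally, $\mathcal J(x)\le x(\tau_1)^\top P(\tau_1)^{-1}x(\tau_1)$, and $x(\tau_1)$ is arbitrary. Thus (A.2) gives the first claim. ∎

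## Appendix B. Proof of Theorem 1

Put $\varpi=\gamma h\ge1$. The constants $c,C$ below do not depend on $\gamma$, $h$ or $S$.

**Step 1: the translational estimate.** We have $P\le CD_h^{-2}\otimes I_3$ at all times. For $\tau\ge1/h$, this is Lemma 1. For $\tau\le1/h$, it follows by dropping the quadratic term in (3).

Fix $\tau$ and a unit vector $n\in\mathbb R^3$. Let $\zeta(s)=\Phi(\tau,s)^\top B_2n$ and $N=\zeta^\top P\zeta$. Then $N'\ge v_m\|\zeta\|^2$ and $N(\tau)\le C/h$. Lemma 1 gives $N(\tau-j/h)\le C\mu^j/h$ for integers $0\le j\le h\tau$. Using Cauchy–Schwarz for the first inequality,
$$\int_{\max(0,\tau-(j+1)/h)}^{\tau-j/h}\|\zeta\|\,ds\le\frac{C\mu^{j/2}}h,\qquad \|\zeta(0)\|\le Ch^{-1/2}\mu^{\lfloor h\tau\rfloor/2}.$$
Apply variation of constants to (4), with $\|\xi(0)\|\le\gamma^2\|\tilde x(0)\|$ and $h^{-1}\le\gamma$. In the original time,
$$\|\tilde a(t)\|\le C\gamma^3e^{-c\varpi t}\|\tilde x(0)\|+\frac C\varpi\sup_{s\le t}e^{-c\varpi(t-s)}\|f(s)\|. \tag{B.1}$$
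The same argument bounds $\|\xi(t)\|$ with an extra factor $h^{-2}$. Moreover, $\beta$ and $\nu$ are bounded, and $\|f\|\le C(\vartheta+\|\beta\|)\le C$.

**Step 2: the rotational estimate.** We use a Lyapunov function of the type used by Berkane et al. (2021). Let $[\psi]_\times=(\Theta-\Theta^\top)/2$ and $\Omega=\beta+k_1\nu$. Put
$$W_1=1-\cos\vartheta,\qquad W_2=\frac{k_1}{2k_2}\|\beta\|^2-\beta^\top\psi.$$
Then $\|\psi\|=\sin\vartheta$, $\dot W_1=\psi^\top\Omega$ and $\|\dot\psi-\Omega\|\le C\vartheta\|\Omega\|$.

When $\tilde a=0$, Rodrigues' formula gives $\psi^\top\nu=-\psi^\top E\psi$. The saturation is 1-Lipschitz, so $\|\nu\|\le C(\vartheta+\|\tilde a\|)$ and
$$\dot W_1\le-k_1\lambda_0\|\psi\|^2+\|\psi\|\big(\|\beta\|+k_1\rho_2c_2\|\tilde a\|\big). \tag{B.2}$$
The projection gives $\beta^\top\dot\beta\le k_2\beta^\top\nu$ and $\|\dot\beta\|\le c_4\|\beta\|+k_2\|\nu\|$. Consequently,
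$$\dot W_2\le-\|\beta\|^2+C\vartheta\big(\|\beta\|+(1+k_1)\|\nu\|\big), \tag{B.3}$$
with $C$ independent of $k_1$.

Fix $\vartheta_1\in(\vartheta_0,\pi)$. On $\{\vartheta\le\vartheta_1\}$, the quantities $\vartheta$, $\|\psi\|$ and $\sqrt{W_1}$ are comparable. Let $W=C_2W_1+W_2$, with $C_2$ large and independent of $k_1\ge1$. On this set,
$$\dot W\le-k_1\vartheta^2-\|\beta\|^2+C\vartheta\|\beta\|+Ck_1\vartheta\|\tilde a\|.$$
For $k_1$ large, $W$ is comparable to $\vartheta^2+\|\beta\|^2$ there, and
$$\dot W\le-cW+C\|\tilde a\|^2. \tag{B.4}$$
From here on, constants may depend on $k_1$. For $k_1$ large, (B.2) also provides $\delta>0$ such that $\dot W_1<0$ whenever $\vartheta=\vartheta_1$ and $\|\tilde a\|\le\delta$.

**Step 3: the interconnection.** Since $\Omega$ is bounded, $\vartheta<\vartheta_1$ on an interval $[0,t_*]$, where $t_*>0$ does not depend on $\gamma$, $S$ or $\tilde x(0)$. For $\Gamma$ large, (5) and (B.1) give $\|\tilde a\|\le\delta$ for $t\ge t_*$. Hence $\vartheta\le\vartheta_1$ at all times.

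For small $\lambda>0$, let
$$X_1(t)=\sup_{s\le t}e^{\lambda s}\big(\vartheta(s)+\|\beta(s)\|\big),\qquad X_2(t)=\sup_{s\le t}e^{\lambda s}\|\tilde a(s)\|.$$
Inequalities (B.4) and (B.1) give
$$X_1\le C\mathbf e(0)+CX_2,\qquad X_2\le C\gamma^3\mathbf e(0)+CX_1/\Gamma.$$
For $\Gamma$ large, both are at most $C\gamma^3\mathbf e(0)$. The estimate on $\xi$ from Step 1 completes the proof. ∎

## Appendix C. Proofs of Theorems 2 and 4

**The characteristic equation.** For constant $S>0$, the matrix $P(t)$ converges to the stabilizing stationary solution. Lyapunov's indirect method therefore applies to the limiting Jacobian. Near zero error, the saturation and the projection are inactive. Writing $\Theta=\exp[\eta]_\times$, we obtain the linearization
$$\dot\eta=\beta+k_1\nu,\quad \dot\beta=k_2\nu,\quad \nu=-E\eta-\rho_2[a]_\times\tilde a,\quad f=[a]_\times\beta.$$

Write $S=\sum_j\sigma_ju_ju_j^\top$ with orthonormal $u_j$. The stationary Riccati equation decouples along the $u_j$. The translational block is Hurwitz, and its transfer matrix from $f$ to $\tilde a$ is $(I-T(s))/s$, where
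$$T(s)=\sum_jT_{\sigma_j}(s/\gamma)u_ju_j^\top.$$
Eliminate $\nu$, $\xi$ and $\eta$ from the eigenvalue equations. The eigenvalues with $\operatorname{Re}s\ge0$ are then exactly the zeros of $\det\mathcal D(s)$ in this half-plane, where
$$\mathcal D(s)=s^2I+k_1sE+k_2E-k_2\rho_2[a]_\times^\top(I-T(s))[a]_\times. \tag{C.1}$$

Let $L=\rho_2[a]_\times E^{-1}[a]_\times^\top$. Clearly $Le_3=0$. The identity $Em=\rho_2[a]_\times^\top[a]_\times m$ gives $Le_E=e_E$. The identity $Ee_E=(\rho_1\|m\|^2+\rho_2g^2)e_E$ gives $Le_N=\kappa e_N$. Thus $u^\top Lu=1-d(u)$. Sylvester's determinant identity gives
$$\det\big(E-\rho_2[a]_\times^\top(I-T)[a]_\times\big)=\det E\,\det\big(I-(I-T)L\big). \tag{C.2}$$
If $I-T=(1-\theta)uu^\top$, the last determinant equals $d+(1-d)\theta$, with $d=d(u)$. For $\theta=1/\chi_1$, this is $d\chi_d/\chi_1$.

We record two facts.

*Fact 1.* Let $\mathcal T=\{0\}\cup\{1/\chi_1(s):\operatorname{Re}s\ge0\}$. If $1/4<d\le1$, then $d+(1-d)\theta\ne0$ for all $\theta\in\mathcal T$, because $\chi_d$ is Hurwitz.

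*Fact 2.* Define $\mathcal D_0$ by (C.1) for a singular $S_0$, setting $T=0$ on $\ker S_0$. Under (9), $\mathcal D_0(s)$ is invertible for $\operatorname{Re}s\ge0$, $s\ne0$.

To prove Fact 2, let $\Pi_0$ be the orthogonal projection onto the range of $S_0$, and put
$$E_0=\rho_1[m]_\times^\top[m]_\times+\rho_2[a]_\times^\top\Pi_0[a]_\times\ge0.$$
Then
$$\frac{\mathcal D_0(s)}s=sI+\frac{k_2}sE_0+k_1E-k_2\rho_2[a]_\times^\top\frac{\Pi_0-T(s)}s[a]_\times.$$
Its Hermitian part is at least $(k_1-k_2G(S_0)/\gamma)E>0$.

**Proof of Theorem 2(i).** Put $h=\lambda_{\min}(S)^{1/6}$. Take any sequence of pairs $(S,\gamma)$ with $S\to S_0$ and $\varpi=\gamma h\to0$. By (7),
$$T(\varpi s)\to\Pi(u)+uu^\top/\chi_1(s)$$
locally uniformly on $\operatorname{Re}s>0$. Hence
$$\det\mathcal D(\varpi s)\to k_2^3\det E\;\frac{d\,\chi_d(s)}{\chi_1(s)}.$$
The limit has an isolated zero with positive real part. By Hurwitz's theorem, $\det\mathcal D$ eventually has one too. Since the sequence was arbitrary, the required $\varepsilon$ exists. ∎

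**Proof of Theorem 2(ii).** Suppose that, along a sequence $S\to S_0$, the function $\det\mathcal D$ has zeros $s_k$ with $\operatorname{Re}s_k\ge0$. These are bounded because $T$ is uniformly bounded. A nonzero limit point would contradict Fact 2, so $s_k\to0$. Along a subsequence, (7) gives $I-T(s_k)\to(1-\theta)uu^\top$ with $\theta\in\mathcal T$. Then (C.2) contradicts Fact 1. ∎

**Proof of Theorem 4.** The hypothesis on the weights means that $1-\kappa>1/16$. Choose a horizontal unit vector $u$ with $d=d(u)\in(1/16,1/4)$. On the plane spanned by $u$ and $e_3$, the form $I-L$ has matrix $\operatorname{diag}(d,1)$. Choose an orthonormal basis $u_1,u_2$ of this plane with $d(u_1)=\sqrt d$, and let $u_3=u\times e_3$. Place the anchors at
$$0,\qquad \epsilon^2u_1,\qquad \epsilon u_2,\qquad u_3.$$

With the altimeter, $S\to u_3u_3^\top+e_3e_3^\top$ as $\epsilon\to0$. This limit has kernel $\mathbb Ru$, so Theorem 2(i) gives instability for small $\epsilon$.

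Without the altimeter, $(\sigma_1,\sigma_2,\sigma_3)=(\epsilon^4,\epsilon^2,1)$. Suppose that zeros $s_k$ with $\operatorname{Re}s_k\ge0$ exist along a sequence $\epsilon\to0$. As above, Fact 2 forces $s_k\to0$. Along a subsequence, $T_{\sigma_j}(s_k/\gamma)\to\theta_j\in\mathcal T$ for $j=1,2$. In the basis $(u_j)$, (C.2) gives
$$\det\big(I-\operatorname{diag}(1-\theta_1,1-\theta_2,0)L\big)=0.$$
After passing to a further subsequence, one of two cases occurs.

- If $s_k/\sigma_2^{1/6}\to0$, then $\theta_2=1$. The determinant is $\sqrt d+(1-\sqrt d)\theta_1$.
- If $|s_k|/\sigma_2^{1/6}$ stays away from zero, then $|s_k|/\sigma_1^{1/6}\to\infty$ and $\theta_1=0$. The determinant is affine in $\theta_2$, with value $d$ at $0$ and $\sqrt d$ at $1$. It equals $\sqrt d\,\big(\sqrt d+(1-\sqrt d)\theta_2\big)$.

Since $\sqrt d>1/4$, both cases contradict Fact 1. ∎

## Appendix D. Proof of Theorem 3

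All gains are now fixed, and constants may depend on them. Write $d=d(u)$ and $\Lambda=\Lambda(d)$.

**Step 1: the geometry.** The matrix $S$ is analytic in $1/t$ near $0$, and zero is a simple eigenvalue of $S_0$. There is therefore an orthogonal matrix $U$, analytic in $1/t$, such that
$$U^\top SU=\operatorname{diag}(h^6,S_\perp),\qquad Ue_1\to u.$$
The block $S_\perp$ has a positive definite limit. By Lemma 2 and analyticity,
$$h^6=\sigma_0t^{-2}(1+O(1/t)),\qquad\sigma_0>0.$$
Hence $\dot U,\dot S_\perp=O(h^6)$ and $\dot h=O(h^4)$. Put
$$\varpi=\gamma h,\qquad\varphi(t)=\tfrac32\gamma\sigma_0^{1/6}t^{2/3},$$
so that $\int^t\varpi=\varphi(t)+O(1)$.

**Step 2: the Riccati gain.** Resolve the three blocks of $\xi$ in the frame $U$. Let $\xi^\parallel\in\mathbb R^3$ collect the components along $Ue_1$, and let $\xi^\perp\in\mathbb R^6$ collect the others. Let $X(t)$ be the map $\xi\mapsto(D_h\xi^\parallel,\xi^\perp)$. Step 1 gives $\dot XX^{-1}=O(h^3)$.

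In these coordinates, the information term in (3) is
$$\mathcal S=\operatorname{diag}\big(h\,e_1e_1^\top,\ e_1e_1^\top\otimes S_\perp\big).$$
The stationary solution for frozen coefficients is $\bar P=\operatorname{diag}(Y(h),P_\perp)$. It is bounded, with derivative $O(h^3)$. Its closed-loop matrix is $\bar F=\operatorname{diag}(hF_\parallel,F_\perp)$. Here $F_\perp$ has a Hurwitz limit and, by (7),
$$F_\parallel\to F_1:=A_0-(2,2,1)^\top e_1^\top.$$

The difference $\Delta=XPX^\top-\bar P$ satisfies
$$\gamma^{-1}\dot\Delta=(\bar F+O(h^3))\Delta+\Delta(\bar F+O(h^3))^\top-\Delta\mathcal S\Delta+O(h^3).$$
In a fixed norm adapted to the two Hurwitz limits, this gives, for large $t$,
$$\tfrac{d}{dt}\|\Delta\|\le-ch\|\Delta\|+C\|\Delta\|^2+Ch^3.$$
For $t\ge t_0$ with $t_0$ large, $(2C/c)h^2$ is a supersolution. The Riccati solution $P^\circ$ with $\Delta(t_0)=0$ thus has $\Delta=O(h^2)$.

The actual solution satisfies
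$$P-P^\circ=\Phi\,\big(P(t_0)-P^\circ(t_0)\big)\,\Phi^{\circ\top},$$
where $\Phi$ and $\Phi^\circ$ are the two closed-loop transition matrices from $t_0$ to $t$. Apply Lemma 1 on $[t_0,t]$ with the constant level $ct^{-1/3}$. The number of windows has order $t^{2/3}$, so both transition matrices decay faster than any power of $t$. Therefore $\Delta=O(h^2)$ for the actual solution as well.

In the coordinates $X\xi$, the closed-loop matrix is $\gamma(\bar F-\Delta\mathcal S)+\dot XX^{-1}$. Put $z=h^{-1/2}D_h\xi^\parallel$, so that $z_3=\tilde a^\parallel$. We obtain
$$\begin{aligned}
\dot z&=\varpi(F_1+o(1))z+O(h^{3/2})\xi^\perp+e_3(Ue_1)^\top f,\\
\dot\xi^\perp&=(\gamma F_\perp+o(1))\xi^\perp+O(h^{7/2})z+B_\perp(t)f,
\end{aligned}\tag{D.1}$$
where $B_\perp(t)$ converges. All coefficients in (D.1) depend on time only.

**Step 3: slow and fast variables.** Near zero error, $\nu$ can replace $\Theta$ as a coordinate, because its derivative with respect to the attitude is $-E$. We have
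$$\dot\beta=k_2\nu,\qquad \dot\nu=-\mathcal E(\nu,\tilde a)(\beta+k_1\nu)-\rho_2[a]_\times\Theta^\top\dot{\tilde a},\qquad f=\Theta[a]_\times\beta,$$
with $\mathcal E$ smooth and $\mathcal E(0,0)=E$. In the rest of the proof, let $y=(\nu,\beta,\xi^\perp)$. By (D.1),
$$\dot z=\varpi\mathsf A_{11}z+\mathsf A_{12}y,\qquad \dot y=\varpi\mathsf A_{21}z+\mathsf A_{22}y.$$
The matrices $\mathsf A_{ij}(t,z,y)$ are Lipschitz in $(z,y)$ near zero, uniformly for large $t$. At $(z,y)=0$ they converge to constant matrices $A_{ij}$.

The elimination that gave (C.1) shows that any eigenvalue of $A_{22}$ with nonnegative real part is a zero of $\det\mathcal D_0$. By (C.2), $\det\mathcal D_0(0)=k_2^3d\det E\neq0$. Together with Fact 2, this shows that $A_{22}$ is Hurwitz.

To compute $A_r=A_{11}-A_{12}A_{22}^{-1}A_{21}$, set $\dot y=0$ in the limiting linear equations. Then
$$\nu=0,\qquad E\beta=-\rho_2[a]_\times u\,\dot z_3,\qquad \dot z_3=-\varpi z_1+u^\top[a]_\times\beta=-\varpi z_1+(1-d)\dot z_3.$$
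Hence $A_r=A_0-(2,2,1/d)^\top e_1^\top$, whose characteristic polynomial is $\chi_d$.

With $w=z-A_{12}A_{22}^{-1}y$, the exact equations become
$$\dot w=\varpi(A_r+\mathsf R_{11})w+\mathsf R_{12}y,\qquad \dot y=\varpi\mathsf R_{21}w+(A_{22}+\mathsf R_{22})y. \tag{D.2}$$
All $\mathsf R_{ij}$ are bounded and uniformly Lipschitz near zero. The matrices $\mathsf R_{11},\mathsf R_{12},\mathsf R_{22}$ tend to zero as $t\to\infty$ and $(w,y)\to0$. Near zero,
$$c\|(w,y)\|\le\mathbf e\le Ch^{-2}\|(w,y)\|. \tag{D.3}$$

**Step 4: the upper bound.** Use real Jordan coordinates $w=(w_+,w_-)$, where $w_+\in\mathbb R^2$ belongs to the complex roots of $\chi_d$ and $w_-$ to $s_0$. Measure $y$ in a Lyapunov norm for $A_{22}$.

Fix a small $\varepsilon>0$. For large $t$ and small $(w,y)$, the three vanishing remainders and $\varpi$ are at most $\varepsilon^2$. Then
$$\tfrac d{dt}\|w\|\le\varpi(\Lambda+\varepsilon^2)\|w\|+\varepsilon^2\|y\|,\qquad \tfrac d{dt}\|y\|\le C\varpi\|w\|-c\|y\|, \tag{D.4}$$
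with $c,C$ independent of $\varepsilon$. Thus $N=\|w\|+\varepsilon\|y\|$ satisfies $\dot N\le\varpi(\Lambda+C\varepsilon)N$.

If $\Lambda<0$, all solutions that are small at a fixed large time converge to zero. By continuous dependence, these include all solutions with small initial error. Along a convergent solution, $\varepsilon$ can be taken arbitrarily small. With (D.3), this proves the inequality in (11).

**Step 5: faster decay is exceptional.** Fix $\lambda<\Lambda$. We claim that the initial conditions for which
$$(w,y)\to0\qquad\text{and}\qquad\|(w,y)\|=O(e^{\lambda\varphi(t)}) \tag{D.5}$$
form a null set.

By (D.4), such solutions have $y=o(\varpi)$. Given $\delta>0$, each therefore satisfies $\|w\|+\|y\|/\varpi\le\delta$ from some large integer time $t_1$ on. Fix $t_1$, and let $(\bar w,\bar y)$ be the difference of two such solutions. For $\delta$ small, (D.2) and the Lipschitz bounds give
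$$\|\dot{\bar w}-\varpi A_r\bar w\|\le2\varepsilon^2(\varpi\|\bar w\|+\|\bar y\|),\qquad \tfrac d{dt}\|\bar y\|\le C\varpi\|\bar w\|-c\|\bar y\|.$$

Let $\bar N=\|\bar w_+\|-|\bar w_-|-\varepsilon\|\bar y\|$. While $\bar N>0$, we have $\|\bar w\|\le2\|\bar w_+\|$. Since $s_0\le\Lambda-1/2$, it follows for small $\varepsilon$ that
$$\dot{\bar N}\ge\varpi(\Lambda-C\varepsilon)\|\bar w_+\|-\varpi s_0|\bar w_-|+\varepsilon(c-4\varepsilon)\|\bar y\|\ge\varpi(\Lambda-C\varepsilon)\bar N.$$
Take $\varepsilon$ with $\Lambda-C\varepsilon>\lambda$. Then $\bar N(t_1)>0$ would contradict (D.5). Hence
$$\|\bar w_+(t_1)\|\le|\bar w_-(t_1)|+\varepsilon\|\bar y(t_1)\|.$$

The states of these solutions at time $t_1$ thus lie on a Lipschitz graph of codimension two. The flow from $0$ to $t_1$ is locally bi-Lipschitz, so their initial conditions form a null set. A countable union over $t_1$ proves the claim.

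If $\Lambda<0$, a countable union over $\lambda\uparrow\Lambda$ gives equality in (11) almost everywhere, which completes (ii). If $\Lambda>0$, the choice $\lambda=0$ shows that $(z,y)\to0$ only on a null set.

**Step 6: the attitude error.** To prove (i), it remains to show that $\vartheta\to0$ implies $(z,y)\to0$.

Suppose that $\vartheta\to0$. Inequality (B.3) holds for all gains, and $\beta,\nu$ are bounded. Thus $\dot W_2\le-cW_2+C\vartheta$, which gives $\beta\to0$ and $f\to0$.

Equations (D.1) hold for errors of any size. In adapted norms, $Z=\|z\|+\|\xi^\perp\|$ satisfies $\dot Z\le-c\varpi Z+C\|f\|$ for large $t$. Since $\dot\varpi=o(\varpi^2)$ and $\int^\infty\varpi=\infty$, we get $\varpi Z\to0$. The second equation of (D.1) then gives $\xi^\perp\to0$, and both equations show that $\dot{\tilde a}$ is bounded.

Hence $\dot\Theta$ is uniformly continuous. Barbalat's lemma gives $\dot\Theta\to0$, so $\nu\to0$. By (4),
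$$a\times\mathbf{sat}(a-\tilde a)\to0.$$
Now $\tilde a=z_3Ue_1+o(1)$, and $a\times u\ne0$ because $d<1$. It follows that $z_3\to0$.

Finally, in the time $\int\varpi\,dt$, the pair $(z_1,z_2)$ obeys a linear system with vanishing input and limiting characteristic polynomial $s^2+2s+2$. Therefore $z\to0$, and (i) follows from Step 5. ∎
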